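\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ex}{\mathrm{e}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\sat}{sat}

\title{On hyperexponential regulation of a chain of integrators by output feedback subject to unmatched perturbations and measurement noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A dynamic output feedback is constructed for a chain of $n$ integrators with bounded perturbations $d_1,\dots,d_n$. Only the first state $x_1$ is measured, with a bounded noise, and no bounds are known. The variable $x_1$ forgets the initial conditions hyperexponentially, rejects the perturbations at any prescribed rate, and has noise gain one, the least possible value. Without noise, the whole state is input-to-state stable as soon as $\sum_{i<n}d_i^{(n-1-i)}$ is bounded. For $n\ge3$ this is one derivative less than Labbadi and Efimov require. For periodic, and more generally recurrent, perturbations the condition is necessary, and in the noise-free loop every state and the input have exactly the smallest asymptotic amplitude among all controls that drive $x_1$ to zero. With noise, the growth of $x_2$ can be made arbitrarily slow, while no causal controller that rejects all bounded perturbations can always keep $x_2$ bounded. A second controller keeps the whole state bounded for all bounded perturbations and noises, and regulates $x_1$ to the order of the noise when these inputs and the sum above obey a known bound.
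\end{abstract}

\section{Introduction}

Driving the output of a chain of integrators to zero in spite of unknown inputs is a basic task of robust control \cite{Khalil}. When these inputs act on every equation, a design is judged on several counts:
\begin{itemize}
\item[(i)] \textbf{Convergence rate}: the initial conditions should be forgotten quickly, if possible faster than any exponential.
\item[(ii)] \textbf{Rejection of unmatched perturbations}: the output should converge even if the perturbations are persistent and not differentiable.
\item[(iii)] \textbf{Size of the other states}: they have to compensate the perturbations, so the natural goal for them is input-to-state stability (ISS) with small gains.
\item[(iv)] \textbf{Measurements}: few sensors should be needed, and a small noise should not destroy the other properties.
\end{itemize}

Constant high gains make the influence of a perturbation on the output arbitrarily small. This is the subject of almost disturbance decoupling \cite{Willems}, including its version in which a second output must stay bounded \cite{Trentelman}; see \cite{Messineo} for a recent nonlinear design. Funnel control prescribes the transient \cite{IRT} and can be made asymptotically exact \cite{LeeTrenn}. Higher-order sliding modes give exact regulation by output feedback, with an error proportional to the noise \cite{Levant03}. For unmatched perturbations, however, they need a known bound on the combination of derivatives denoted by $D_n$ below. The robustness of a delayed variant to noise and to structured unmatched inputs is studied in \cite{LEF}. For signals with a known generator, the interplay of smoothness and relative degree is examined in \cite{NAS}.

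Another line of work uses gains that grow with time. Gains that escape in finite time give prescribed-time convergence \cite{Song,Chitour}, with a severe sensitivity to noise \cite{Aldana}. Gains defined for all times give hyperexponential convergence, as shown in \cite{Wang} for matched perturbations and in \cite{LE24} for the double integrator with unmatched ones.

The closest result is Theorem~1 of Labbadi and Efimov \cite{LE25}, which concerns a linear time-varying feedback of the full, exactly measured state. It states that for bounded perturbations $x_1$ is uniformly hyperexponentially stable and $x_2$ is bounded. It also states that the loop is ISS if each $d_i$, $i<n$, has $n-i$ bounded continuous derivatives. It leaves open how much smoothness is needed, what the best gains are, and what survives under noise.

This paper answers these questions with a nonlinear dynamic controller that measures $x_1$ only.
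\begin{itemize}
\item Theorem~\ref{th:main} recovers the conclusions of \cite{LE25}, again without knowledge of any bound. In the absence of noise it gives ISS with one derivative less and with asymptotic gains equal to one. In the presence of noise, $x_1$ has noise gain one and the growth of $x_2$ is as slow as desired.
\item Theorem~\ref{th:known} keeps any chosen number of leading states bounded for all bounded perturbations and noises. Its regulation property requires a known bound.
\item Theorem~\ref{th:lim} gives the converse statements. The noise gain one is optimal. For each recurrent perturbation, the regularity condition and the noise-free amplitudes of Theorem~\ref{th:main} cannot be improved, even by a control that knows the future. The known bound in Theorem~\ref{th:known} cannot be dropped.
\end{itemize}

Several ingredients are borrowed. The splitting of the input into a stabilizing part and a free part follows the Youla--Ku\v{c}era parametrization, and the stabilizing part is a Gramian deadbeat law of act-and-wait type \cite{Insperger}. The resets in Section~\ref{sec:known} resemble zooming quantizers \cite{BL} and switched-gain observers \cite{AK}, and they reproduce the noise accuracy known for sliding modes \cite{Levant03}. The lower bounds use the fact, familiar from differentiation \cite{Levant98,SH}, that a smooth noise cannot be told from a signal. Discretization is not considered here.

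\section*{Notation}
\begin{itemize}
\item $\R^+=[0,\infty)$, $\|\cdot\|$ is the Euclidean norm, and $\|\cdot\|_\infty$ is the essential supremum on $\R^+$. Upper limits are essential ones, taken as $t\to\infty$.
\item $W^{k,\infty}$ is the Sobolev space on $\R^+$, with the norm $\|f\|_{k,\infty}=\max_{0\le j\le k}\|f^{(j)}\|_\infty$.
\item $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual classes of comparison functions \cite{Khalil}.
\item $\sat_M(s)=\max\{-M,\min\{M,s\}\}$.
\item $A_m$ is the $m\times m$ upper shift matrix, $b_m=(0,\dots,0,1)^\top$ and $c_m=(1,0,\dots,0)$. The index is omitted for $m=n$.
\item $C$ denotes constants that depend only on $n$ and on the design function $\mu$. The letter $\gamma$ denotes $\mathcal K_\infty$ functions that depend only on the controller. Both may change from line to line.
\end{itemize}

\section{Preliminaries}

\subsection{Uniform hyperexponential stability}

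The controllers below start from the zero internal state, and $t$ is the time elapsed since they are switched on. The plant is time-invariant, so no estimate depends on the switch-on instant. Uniformity in the initial time is understood in this sense.

\begin{definition}[cf.\ \cite{Wang,LE25}]\label{def:hyp}
A closed loop with plant state $x$ and perturbation $d$ is uniformly hyperexponentially stable in $x_1$ if there are $\kappa,\rho\in\mathcal K_\infty$ and $\beta\in\mathcal{KL}$ such that
\[
|x_1(t)|\le \ex^{-\kappa(t)t}\rho(\|x(0)\|)+\beta(\|d\|_\infty,t)
\]
for all $t\ge0$, all $x(0)$ and all bounded $d$.
\end{definition}

\subsection{Auxiliary properties}

Fix $n\ge2$. The design uses two functions. The first is a time constant $\mu\in C^n(\R^+)$ such that
\begin{equation}\label{eq:mu}
0<\mu\le1,\qquad -\frac1{4(n+1)}\le\dot\mu\le0,\qquad \bar\mu(t):=\max_{0\le i\le n}|\mu^{(i)}(t)|\to0 .
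\end{equation}
The second is a rate limit $M:\R^+\to(0,\infty)$, which is continuous, nondecreasing, and either constant or unbounded. Put
\[
\nu=\mu^{n+1},\qquad E(t)=\exp\Big(-\frac14\int_0^t\frac{ds}{\mu(s)}\Big).
\]
Since $\mu$ decreases to zero, $E(t)\le\ex^{-\kappa(t)t}$ for some $\kappa\in\mathcal K_\infty$. By \eqref{eq:mu} we have $\dot\nu/\nu\ge-1/(4\mu)$, and hence
\begin{equation}\label{eq:nu}
-\tfrac14\le\dot\nu\le0,\qquad E\le C\nu .
\end{equation}

For a locally bounded measurable $g$, let $\F g$ be the solution $P$ of $\mu\dot P=g-P$, $P(0)=0$. Define
\[
\sigma=\mu+\sum_{j=0}^{n-1}\F^j\big(\F\bar\mu+E^4\big).
\]

\begin{lem}\label{lem:filter}
Let $1\le k\le n$.
\begin{itemize}
\item[(a)] The operator $\F$ is linear and preserves order. It satisfies $\F1\le1$, and $\F W\le2W$ for $W=E^2$ and for $W=\mu^s$, $0\le s\le n+1$. Moreover, $\limsup|\F g|\le\limsup|g|$. In particular, $\sigma$ is bounded and tends to zero.
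\item[(b)] With $\pi_j=\F^{j-1}g-\F^jg$,
\begin{equation}\label{eq:der}
(\F^ng)^{(k)}=\mu^{-k}\sum_{j=n-k+1}^na_{kj}\,\pi_j ,
\end{equation}
where the $a_{kj}$ are fixed polynomials in $\mu,\dots,\mu^{(k-1)}$, hence bounded.
\item[(c)] Let $g$ be locally Lipschitz, $g(0)=0$ and $|\dot g|\le m$, where $m$ is a nondecreasing function. Then $|(\F^jg)'|\le2m$ and $|\pi_j|\le2\mu m$ for $1\le j\le n$. Thus $|g-\F^ng|\le2n\mu m$.
\item[(d)] If $f\in W^{k,\infty}$, then $|(\F^nf)^{(k)}-\F^n(f^{(k)})|\le C\sigma\|f\|_{k,\infty}$.
\end{itemize}
\end{lem}

\begin{proof}
(a) We have $\F g(t)=\int_0^t(E(t)/E(s))^4g(s)\,ds/\mu(s)$. The kernel is positive and has mass at most one, and its mass on any fixed bounded interval tends to zero. Each listed $W$ satisfies $\mu\dot W\ge-W/2$, so $2W$ is a supersolution of $\mu\dot P+P=W$.

(b) We have $\mu(\F^jg)'=\pi_j$, which gives the case $k=1$. It also gives $\mu\dot\pi_j=\pi_{j-1}-\pi_j$ for $j\ge2$. Differentiating \eqref{eq:der} with $k<n$ yields the same form for $k+1$.

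(c) The function $P=\F g$ satisfies $P(0)=\dot P(0)=0$ and $\mu\ddot P=\dot g-(1+\dot\mu)\dot P$. Hence $|\dot P|\le(1-\frac1{4(n+1)})^{-1}m$. Iterate, and use $(1-\frac1{4(n+1)})^n\ge\frac34$.

(d) Let $P=\F f$. For $1\le j\le k$,
\[
\mu P^{(j+1)}+(1+j\dot\mu)P^{(j)}=f^{(j)}-\sum_{i=2}^j\binom ji\mu^{(i)}P^{(j+1-i)} .
\]
Here $1+j\dot\mu\ge\frac34$, and $P^{(j)}(0)$ is a fixed linear combination of $f(0),\dots,f^{(j-1)}(0)$. Induction on $j$ gives $\|P\|_{k,\infty}\le C\|f\|_{k,\infty}$. Therefore $R_f=P^{(k)}-\F(f^{(k)})$ satisfies
\[
|\mu\dot R_f+R_f|\le C\bar\mu\|f\|_{k,\infty},\qquad |R_f(0)|\le C\|f\|_{k,\infty},
\]
so that $|R_f|\le C(\F\bar\mu+E^4)\|f\|_{k,\infty}$. The claim follows from the telescoping identity
\[
(\F^nf)^{(k)}-\F^n(f^{(k)})=\sum_{j=0}^{n-1}\F^jR_{\F^{n-1-j}f}.\qedhere
\]
\end{proof}

The next lemma describes a rate limiter.

\begin{lem}\label{lem:rate}
Let $w$ be bounded and measurable, and let
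\begin{equation}\label{eq:rate}
\dot g=\sat_{M(t)}\Big(\frac{w-g}{\nu(t)}\Big),\qquad g(0)=0 .
\end{equation}
Then $|\dot g|\le M$ and $\|g\|_\infty\le\|w\|_\infty$. Let $f\in W^{1,\infty}$ and $T,N,\ell,Z\ge0$ satisfy
\[
|w-f|\le N\ \text{a.e.\ on }[T,\infty),\qquad \|\dot f\|_\infty\le\ell\le M(T)/2,\qquad \|g-f\|_\infty\le Z .
\]
Then, with $T'=T+4Z/M(0)$,
\[
|g(t)-f(t)|\le N+2\ell\nu(t)+Z\,E(t)^2/E(T')^2,\qquad t\ge0 .
\]
\end{lem}

\begin{proof}
The first two bounds hold because $\dot g$ is saturated and has the sign of $w-g$. The last one is trivial for $t\le T'$.

For $t\ge T$ put $z=\max\{0,|g-f|-N-2\ell\nu\}$. Almost everywhere on $\{z>0\}$, the difference $g-w$ has the sign of $g-f$ and $|g-w|\ge2\ell\nu+z$. By \eqref{eq:nu},
\[
\dot z\le-\min\{M,\,2\ell+z/\nu\}+\ell+\ell/2\le-\min\{M(0)/4,\,z/\mu\}.
\]
Above the curve $\mu M(0)/4$, the function $z$ thus decreases at a rate of at least $M(0)/4$, which exceeds the rate of decrease of the curve. Hence $z\le\mu M(0)/4$ on $[T',\infty)$. There $\dot z\le-z/\mu$, and so $z(t)\le Z(E(t)/E(T'))^4$.
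\end{proof}

We also need a deadbeat stabilizer for the system
\begin{equation}\label{eq:xi}
\dot\xi=A\xi+ba+d,\qquad w=\xi_1+v,\qquad \xi(0)=x_0 .
\end{equation}
The Gramians
\[
W_o=\int_0^1\ex^{A^\top s}c^\top c\,\ex^{As}ds,\qquad W_c=\int_0^1s(1-s)\,\ex^{-As}bb^\top\ex^{-A^\top s}ds
\]
are invertible. For $j=0,1,\dots$ and $s\in[0,1]$ set
\begin{equation}\label{eq:a}
\begin{aligned}
a(2j+s)&=0,\qquad \hat\xi_j=W_o^{-1}\int_0^1\ex^{A^\top\tau}c^\top w(2j+\tau)\,d\tau,\\
a(2j+1+s)&=-s(1-s)\,b^\top\ex^{-A^\top s}W_c^{-1}\ex^{A}\hat\xi_j .
\end{aligned}
\end{equation}
Write $\xi_{n+1}=a$, and let $\bar\xi_1,\dots,\bar\xi_{n+1}$ be the same signals for the same $d,v$ and $x_0=0$. Throughout the paper,
\[
\Delta=\|d\|_\infty+\|v\|_\infty,\qquad S=\|x_0\|+\Delta .
\]

\begin{lem}\label{lem:dead}
There is $C_0>0$, depending only on $n$, such that for $1\le i\le n+1$
\[
\|\xi_i\|_{1,\infty}\le C_0S,\qquad\|\bar\xi_i\|_{1,\infty}\le C_0\Delta,\qquad\bar\xi_i(0)=0,\qquad \xi_i=\bar\xi_i\ \text{ on }[2,\infty).
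\]
\end{lem}

\begin{proof}
If $d$ and $v$ vanish on $[2j,2j+2]$, then $\hat\xi_j=\xi(2j)$ and $\xi(2j+2)=0$. By linearity, $\xi(2j+2)$ is in general independent of $\xi(2j)$, and it is bounded by a fixed multiple of $\Delta$. On $[2j,2j+2]$, the functions $\xi,\dot\xi,a,\dot a$ are bounded by a fixed multiple of $\|\xi(2j)\|+\Delta$. Finally, $a$ vanishes at the integers, so it is continuous.
\end{proof}

Lastly, on an interval of length $m$ the supremum norms satisfy the Landau--Kolmogorov type inequality
\begin{equation}\label{eq:LK}
m^i\sup|e^{(i)}|\le C\big(\sup|e|+m^r\sup|e^{(r)}|\big),\qquad0\le i\le r\le n .
\end{equation}
It follows from Taylor's formula and the equivalence of norms on polynomials of degree less than $r$, and its constant depends only on $r$.

\section{Problem statement}

The plant is
\begin{equation}\label{eq:plant}
\dot x_i=x_{i+1}+d_i\quad(1\le i\le n),\qquad x_{n+1}:=u,\qquad y=x_1+v,\qquad x(0)=x_0,
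\end{equation}
where $x=(x_1,\dots,x_n)^\top$ is the state, $u$ the control, $y$ the measurement, $d$ the perturbation and $v$ the noise.

\begin{ass}\label{ass}
The signals $d$ and $v$ are measurable and essentially bounded.
\end{ass}

Define the distributions $D_k=\sum_{i=1}^kd_i^{(k-i)}$ on $(0,\infty)$. Every solution of \eqref{eq:plant} satisfies
\begin{equation}\label{eq:Dk}
x_1^{(k)}=x_{k+1}+D_k,\qquad1\le k\le n,
\end{equation}
and the same identity holds for the solutions of \eqref{eq:xi}.

\begin{definition}
A bounded $d$ is \emph{$k$-regular} if $D_k$ is a bounded function. Otherwise we set $\|D_k\|_\infty=\infty$. It is \emph{recurrent} if $d(\cdot+s_j)\to d$ as distributions for some sequence $s_j\to\infty$.
\end{definition}

Periodic and almost periodic signals are recurrent. Every bounded $d$ is $1$-regular, and $d$ is $k$-regular if $d_i\in W^{k-i,\infty}$ for all $i\le k$.

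For $k\ge2$, a $k$-regular $d$ is $(k-1)$-regular. Indeed, $D_{k-1}$ is Lipschitz because $\dot D_{k-1}=D_k-d_k$. Its averages against the translates of a fixed test function of integral one are bounded, since $d$ is bounded. Hence $D_{k-1}$ is bounded. For $k$-regular $d$ we may therefore put
\[
|d|_k=\max\{\|d\|_\infty,\|D_1\|_\infty,\dots,\|D_k\|_\infty\}.
\]

The objective is a causal feedback from $y$ that regulates $x_1$ hyperexponentially and keeps the other states as small as $d$ and $v$ permit.

\section{Control without known bounds}

The controller consists of the deadbeat law \eqref{eq:a} and the rate limiter \eqref{eq:rate}, both driven by $w$, and of $n$ first-order filters:
\begin{equation}\label{eq:u}
w=y+p,\qquad p=\F^nq,\qquad u=a-p^{(n)} .
\end{equation}
In this section $q=g$, the output of the rate limiter. By \eqref{eq:der}, $p^{(n)}$ is a known combination of $q$ and the filter states. No measured signal is differentiated, and $u$ is continuous.

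\begin{rem}
Small multiples of $1/\ln(\ex+t)$, $1/(1+t)$ and $\ex^{-t^2}$ satisfy \eqref{eq:mu}. So does a small multiple of a mollification of any positive function that decreases to zero. Thus $\mu$ may decay arbitrarily fast or slowly. If $\mu$ is proportional to $\ex^{-t^2}$, then $\bar\mu+E^4\le C\sqrt\mu$, and Lemma~\ref{lem:filter}(a) gives $\sigma\le C\ex^{-t^2/2}$. The function $M$ is chosen independently of $\mu$.
\end{rem}

\begin{thm}\label{th:main}
Consider the system \eqref{eq:plant} under Assumption~\ref{ass}, with the control \eqref{eq:u} and $q=g$. The closed loop has a unique solution on $\R^+$. There are $C$ and $\gamma\in\mathcal K_\infty$, independent of $x_0,d,v$, for which the following hold at all $t\ge0$.
\begin{itemize}
\item[(i)] In all cases,
\begin{align*}
|x_1(t)|&\le C\Delta+\gamma(S)E(t),\\
|x_2(t)|&\le2M(t)+C\Delta+\gamma(S)E(t),\\
|x_{k+1}(t)|&\le CM(t)\mu(t)^{1-k}+C\Delta+\gamma(S)E(t),\qquad2\le k\le n .
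\end{align*}
\item[(ii)] If $M$ is unbounded, or if $M$ is a constant not less than $2C_0\Delta$, then
\begin{equation}\label{eq:x1}
|x_1(t)|\le\|v\|_\infty+C\Delta\,\mu(t)+\gamma(S)E(t).
\end{equation}
\item[(iii)] Under the condition of (ii), let $v=0$ and let $d$ be $k$-regular, $1\le k\le n$. Then
\begin{equation}\label{eq:xk}
|x_{k+1}(t)+\F^nD_k(t)|\le C|d|_k\,\sigma(t)+\gamma(S)E(t).
\end{equation}
Here $|\F^nD_k|\le\|D_k\|_\infty$, and consequently $\limsup|x_{k+1}|\le\|D_k\|_\infty$.
\end{itemize}
\end{thm}

\begin{cor}\label{cor:main}
Let $M$ be unbounded and $v=0$. Then the closed loop is uniformly hyperexponentially stable in $x_1$, and $\limsup|x_2|\le\|d_1\|_\infty$ for every bounded $d$. For $(n-1)$-regular $d$ it satisfies the ISS estimate
\[
\|x(t)\|\le\gamma(\|x_0\|)E(t)+\gamma(|d|_{n-1}).
\]
If $d$ is recurrent, then
\[
\limsup|x_{k+1}|=\|D_k\|_\infty\in[0,\infty],\qquad k=1,\dots,n,
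\]
and no control that achieves $x_1\to0$ gives a smaller value for any $k$.
\end{cor}

These statements compare with \cite[Theorem~1]{LE25} as follows.
\begin{itemize}
\item The smoothness assumed there for ISS implies $n$-regularity. Here $(n-1)$-regularity suffices, and it holds whenever $d_i\in W^{n-1-i,\infty}$ for $i<n$. In particular, $d_{n-1}$ may be any bounded signal. The property of $n$-regularity is needed only to bound $u$.
\item The measurement of $x$ is replaced by a noisy measurement of $x_1$. The rate of rejection in \eqref{eq:x1} is set by $\mu$, and the growth of $x_2$ under noise is set by $M$. Theorem~\ref{th:lim}(iv) shows that a linear controller cannot separate these two rates.
\item The price is a controller that is dynamic and nonlinear. As in \cite{LE25}, its gains are unbounded in time.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Put $\xi_i=x_i+p^{(i-1)}$ for $1\le i\le n+1$. By \eqref{eq:der}, $\xi(0)=x_0$. By \eqref{eq:u}, $\xi_{n+1}=a$ and $w=\xi_1+v$. Thus $\xi$ obeys \eqref{eq:xi}--\eqref{eq:a} and does not depend on $q$. In these coordinates the closed loop is a cascade of that system, the limiter and the filters, so it has a unique global solution. We have
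\begin{equation}\label{eq:split}
x_{k+1}=\xi_{k+1}-(\F^nq)^{(k)},\qquad0\le k\le n .
\end{equation}
Lemmas~\ref{lem:dead} and~\ref{lem:filter}(c) give, for $1\le i\le n+1$,
\begin{equation}\label{eq:two}
|\xi_i-\bar\xi_i|\le CSE,\qquad|\bar\xi_i-\F^n\bar\xi_i|\le2nC_0\Delta\mu .
\end{equation}
Also $\|g\|_\infty\le\|w\|_\infty\le(C_0+1)S$. We shall use that $S$ times a nondecreasing function of $S$ is majorized by a $\mathcal K_\infty$ function.

(i) Apply Lemma~\ref{lem:rate} with $f=0$, $\ell=0$, $T=2$, $N=(C_0+1)\Delta$ and $Z=(C_0+1)S$. This gives
\begin{equation}\label{eq:gA}
|g|\le(C_0+1)\Delta+\gamma(S)E^2 .
\end{equation}
By Lemma~\ref{lem:filter}(a), $p$ satisfies a bound of the same form. Since $|\dot g|\le M$, Lemma~\ref{lem:filter}(b),(c) gives $|\dot p|\le2M$ and $|p^{(k)}|\le CM\mu^{1-k}$. Insert these bounds and $|\xi_i|\le C_0\Delta+CSE$ into \eqref{eq:split}.

(ii) If $M$ is constant, take $T=2$. Otherwise take the least $T\ge2$ with $M(T)\ge2C_0S$, which is nondecreasing in $S$. On $[T,\infty)$ we have $w=\bar\xi_1+v$. Lemma~\ref{lem:rate} with $f=\bar\xi_1$, $\ell=C_0\Delta$, $N=\|v\|_\infty$ and $Z=(2C_0+1)S$ yields
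\begin{equation}\label{eq:gB}
|g-\bar\xi_1|\le\|v\|_\infty+2C_0\Delta\nu+\gamma(S)E^2 .
\end{equation}
Put $e=q-\bar\xi_1$. Since $\F1\le1$, filtering does not enlarge the first term, and
\begin{equation}\label{eq:Fe}
|\F^je|\le\|v\|_\infty+C\Delta\nu+\gamma(S)E^2,\qquad0\le j\le n .
\end{equation}
Now \eqref{eq:x1} follows from \eqref{eq:two}, \eqref{eq:Fe} and
\begin{equation}\label{eq:dec1}
x_1=(\xi_1-\bar\xi_1)+(\bar\xi_1-\F^n\bar\xi_1)-\F^ne .
\end{equation}

(iii) Here $\Delta\le|d|_k$. By \eqref{eq:Dk}, $\bar\xi_1^{(j)}=\bar\xi_{j+1}+D_j$ for $1\le j\le k$, so $\|\bar\xi_1\|_{k,\infty}\le(C_0+1)|d|_k$. The identity for $j=k$ and \eqref{eq:split} give
\begin{equation}\label{eq:dec2}
\begin{aligned}
x_{k+1}+\F^nD_k={}&(\xi_{k+1}-\bar\xi_{k+1})+(\bar\xi_{k+1}-\F^n\bar\xi_{k+1})\\
&+\big(\F^n(\bar\xi_1^{(k)})-(\F^n\bar\xi_1)^{(k)}\big)-(\F^ne)^{(k)} .
\end{aligned}
\end{equation}
The first two terms are bounded by \eqref{eq:two}. The third is at most $C\sigma|d|_k$ by Lemma~\ref{lem:filter}(d). By \eqref{eq:der}, \eqref{eq:Fe} with $v=0$, and \eqref{eq:nu}, the fourth is at most
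\[
C\mu^{-k}\big(\Delta\mu^{n+1}+\gamma(S)E^2\big)\le C\Delta\mu+C\gamma(S)E .
\]
Since $\mu\le\sigma$, this proves \eqref{eq:xk}. The last assertion follows from Lemma~\ref{lem:filter}(a).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Use $\gamma(S)\le\gamma(2\|x_0\|)+\gamma(2\|d\|_\infty)$ in \eqref{eq:x1}, and in \eqref{eq:xk} for $k=1$, respectively for $k=1,\dots,n-1$. For recurrent $d$, the matching lower bound is Theorem~\ref{th:lim}(i) below.
\end{proof}

\section{Control with a known bound}\label{sec:known}

Theorem~\ref{th:main} allows $x_3,\dots,x_n$ to grow when noise is present or $d$ is irregular. Freezing the gain, as in \cite[Corollary~1]{LE25}, removes the growth but gives up convergence of $x_1$. We now keep $x_1,\dots,x_{r+1}$ bounded in all cases, and retain convergence on a prescribed class of perturbations. To this end, a tracker with bounded $r$th derivative is inserted between $g$ and $q$.

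Fix $1\le r\le n$. Choose a row $K$ and a column $G$ such that $A_r+b_rK$ and $A_r-Gc_r$ are Hurwitz. Let $\theta>0$ and $0<\eps\le\frac12$, and let $\delta$ be a positive $C^1$ function with $-\eps^2\le\dot\delta\le0$. Set $t_0=0$, $h_0=\delta(0)$ and $q(0)=\dots=q^{(r-1)}(0)=0$. On $[t_j,t_{j+1})$ let
\begin{equation}\label{eq:track}
\begin{aligned}
h(t)&=\max\{\delta(t),\,h_j-\eps(t-t_j)\},\qquad q^{(r)}=K\eta,\\
h\dot\eta&=(A_r+b_rK)\eta+G\big(h^{-r}(q-g)-\eta_1\big),\qquad\eta(t_j)=0 .
\end{aligned}
\end{equation}
The reset time $t_{j+1}\le\infty$ is the first time at which
\begin{equation}\label{eq:trig}
\max\{h^{-r}|q-g|,\ \|\eta\|\}=\theta .
\end{equation}
At that time we put $h_{j+1}=h(t_{j+1}^-)/\eps$, while $q,\dots,q^{(r-1)}$ remain continuous.

\begin{lem}\label{lem:track}
There is $\eps$, depending only on $r,K,G$, with the following properties. Let $g$ be continuous and bounded, with $g(0)=0$, and put
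\[
\bar h=\eps^{-2}\max\big\{(\|g\|_\infty/(\eps\theta))^{1/r},\,\delta(0)\big\}.
\]
\begin{itemize}
\item[(a)] The resets do not accumulate, $|q^{(r)}|\le\|K\|\theta$, and $|q-g|\le\theta\bar h^r$.
\item[(b)] Suppose that $f\in W^{r,\infty}$ satisfies $|f^{(r)}|\le\eps\theta$ and $|g-f|\le N+\eps\theta\delta^r$ on $[T,\infty)$, where $N,T\ge0$. Then
\[
|q(t)-g(t)|\le\eps^{-2r-1}N+\eps^{-r}\theta\delta(t)^r,\qquad t\ge T+3\bar h/\eps .
\]
\end{itemize}
\end{lem}

\begin{proof}
At each $t_j$ the left side of \eqref{eq:trig} restarts from a value of at most $\eps^r\theta$, so $t_{j+1}>t_j$. By construction,
\begin{equation}\label{eq:inv}
|q^{(r)}|\le\|K\|\theta,\qquad|q-g|\le\theta h^r,\qquad h(s)\le h(t)+\eps(t-s)\quad(s\le t).
\end{equation}
Suppose that $t_j\to t_*<\infty$. Each reset raises $h$ by at least $\delta(t_*)$, so $h\to\infty$ as $t\to t_*$. Since $q-g$ is bounded on $[0,t_*)$, the late resets are caused by $\eta$. But $\|\dot\eta\|\le C\theta/h$, so the time that $\|\eta\|$ needs to pass from $0$ to $\theta$ tends to infinity. This is a contradiction.

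Now assume the hypotheses of (b), and put $H=(N/(\eps\theta))^{1/r}$. We claim that, for small $\eps$,
\begin{equation}\label{eq:claim}
j\ge1,\quad t_j-h(t_j^-)\ge T,\quad t_{j+1}<\infty\qquad\Longrightarrow\qquad h_{j+1}\le H/\eps^2 .
\end{equation}
Let $m=h(t_j^-)$. If $m<H$, then $h_{j+1}\le h_j/\eps=m/\eps^2$, and the claim holds. It also holds if $h(t_{j+1}^-)<H$. Since $h$ does not increase between resets, it remains to exclude the case in which $m\ge H$ and $h\ge H$ on $[t_j,t_{j+1})$.

In that case put $e=q-f$. On $[t_j-m,t_j)$ we have $\delta\le h\le2m$ by \eqref{eq:inv}, and $N\le\eps\theta m^r$. Hence on this interval
\[
|e|\le3\theta(2m)^r,\qquad|e^{(r)}|\le(\|K\|+1)\theta .
\]
By \eqref{eq:LK}, $|e^{(i)}(t_j)|\le C\theta m^{r-i}$ for $i<r$, with $C$ independent of $\eps$. Introduce $\zeta_i=e^{(i-1)}/h^{r-i+1}$, $1\le i\le r$. Since $h(t_j)=m/\eps$, we obtain $\|\zeta(t_j)\|\le C_1\eps\theta$, where $C_1$ depends only on $r$ and $K$.

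On $[t_j,t_{j+1})$, with $R=\operatorname{diag}(r,\dots,1)$,
\begin{align*}
h\dot\zeta&=(A_r-\dot hR)\zeta+b_r(K\eta-f^{(r)}),\\
h\dot\eta&=(A_r+b_rK)\eta+G\big(\zeta_1-\eta_1-h^{-r}(g-f)\big).
\end{align*}
The inputs satisfy $|f^{(r)}|+h^{-r}|g-f|\le3\eps\theta$, because $h\ge\max\{H,\delta\}$. For $\dot h=0$ the system matrix is that of an observer-based loop, and it is Hurwitz. A quadratic Lyapunov function for it remains one when $|\dot h|\le\eps$ and $\eps$ is small. Therefore
\[
\|(\zeta,\eta)\|\le C_2(C_1+3)\eps\theta,\qquad h^{-r}|q-g|\le|\zeta_1|+2\eps\theta
\]
on $[t_j,t_{j+1})$, where $C_2$ depends only on $r,K,G$. Fix $\eps$ so small that also $(C_2(C_1+3)+2)\eps<1$. Then \eqref{eq:trig} cannot hold at $t_{j+1}$. This proves \eqref{eq:claim}.

(a) Extend $g$ and $q$ by zero, and $h$ and $\delta$ by $\delta(0)$, to negative times. The relations \eqref{eq:inv} persist, so the proof of \eqref{eq:claim} applies with $f=0$, $N=\|g\|_\infty$ and $T=-\infty$. It gives $h_j\le\bar h$ for $j\ge2$. Also $h_0,h_1\le\delta(0)/\eps$. Thus $h\le\bar h$, and (a) follows from \eqref{eq:inv}.

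(b) Put $T_1=T+\bar h$, and let $t_j$ be the first reset not earlier than $T_1$ (infinite if there is none). By \eqref{eq:claim}, $h_i\le H/\eps^2$ for all $i>j$. A time $\bar h/\eps$ without resets brings $h$ down to $\delta$. Let $t\ge T_1+2\bar h/\eps$. There are three cases.
\begin{itemize}
\item If there is no reset in $(T_1+\bar h/\eps,t]$, then $h(t)=\delta(t)$.
\item If the last reset up to $t$ is $t_j$, and $t_j>T_1+\bar h/\eps$, then $h_j=\delta(t_j)/\eps$. Since $\dot\delta/\eps\ge-\eps$, it follows that $h(t)\le\delta(t)/\eps$.
\item If the last reset up to $t$ is later than $t_j$, then $h(t)\le\max\{\delta(t),H/\eps^2\}$.
\end{itemize}
In each case, $|q-g|\le\theta h^r$ gives the stated bound.
\end{proof}

Given $L>0$, take $\eps$ from Lemma~\ref{lem:track} and set
\begin{equation}\label{eq:par}
M\equiv2C_0L,\qquad\theta=\eps^{-2r-1}(2C_0+1)L,\qquad\delta=\eps^2\mu^{(n+1)/r}.
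\end{equation}
By \eqref{eq:mu}, $-\eps^2\le\dot\delta\le0$. Moreover, $\eps\theta\delta^r=(2C_0+1)L\nu$. We regard $K$, $G$ and $\eps$ as fixed for each $r$.

\begin{thm}\label{th:known}
Let $1\le r\le n$ and $L>0$. Consider the system \eqref{eq:plant} under Assumption~\ref{ass}, with the control \eqref{eq:u}, where $q$ is given by \eqref{eq:track}, \eqref{eq:trig} and \eqref{eq:par}. The closed loop has a unique solution on $\R^+$. There are $C$ (independent of $L$), $\gamma\in\mathcal K_\infty$ and $\beta\in\mathcal{KL}$ such that the following hold.
\begin{itemize}
\item[(i)] For all $x_0$, $d$ and $v$,
\[
|x_k(t)|\le C(\Delta+L)+\beta(S+L,t),\qquad1\le k\le r+1 .
\]
\item[(ii)] If $\Delta\le L$ and $\|D_r\|_\infty\le L$, then
\[
|x_1(t)|\le C\|v\|_\infty+CL\mu(t)+\gamma(S+L)E(t).
\]
\item[(iii)] If in addition $v=0$, then $\limsup|x_{k+1}|\le\|D_k\|_\infty$ for $1\le k\le n$.
\end{itemize}
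In particular, for $r=n-1$ the whole state is practically ISS with respect to arbitrary bounded $d$ and $v$.
\end{thm}

\begin{proof}
The signals $\xi$ and $g$ do not depend on $q$. Existence and uniqueness therefore follow as before, using Lemma~\ref{lem:track}(a), and \eqref{eq:split}, \eqref{eq:two} and \eqref{eq:gA} remain valid. Below, $T(S)$ denotes finite times that are nondecreasing in $S$. Since $\|g\|_\infty\le CS$, the number $\bar h$ is bounded by a nondecreasing function of $S$, and Lemma~\ref{lem:track}(a) gives
\begin{equation}\label{eq:qglob}
\|q\|_\infty\le C(S+L),\qquad\|q^{(r)}\|_\infty\le CL .
\end{equation}

(i) By \eqref{eq:gA}, $|g|\le C\Delta+L$ after a time $T(S)$. Lemma~\ref{lem:track}(b) with $f=0$ gives $|q|\le C(\Delta+L)$ after a larger time $T(S)$. Apply \eqref{eq:LK} on the intervals $[t,t+1]$ and use \eqref{eq:qglob}. We obtain $\|q\|_{r,\infty}\le C(S+L)$ and
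\[
|q^{(k)}|\le C(\Delta+L)+\gamma(S+L)E^2,\qquad0\le k\le r .
\]
By Lemma~\ref{lem:filter}(a),(d), for these $k$,
\[
|p^{(k)}|\le C(\Delta+L)+\gamma(S+L)E^2+C(S+L)\sigma .
\]
Since $\sigma$ is bounded and tends to zero, (i) follows from \eqref{eq:split}.

(ii), (iii) Since $M\ge2C_0\Delta$, the estimate \eqref{eq:gB} holds. By \eqref{eq:nu}, $E^2/\nu\to0$. Hence, after a time $T(S)$,
\[
|g-\bar\xi_1|\le\|v\|_\infty+(2C_0+1)L\nu=\|v\|_\infty+\eps\theta\delta^r .
\]
By \eqref{eq:Dk}, $\bar\xi_1\in W^{r,\infty}$ and $|\bar\xi_1^{(r)}|\le(C_0+1)L\le\eps\theta$. Apply Lemma~\ref{lem:track}(b) with $f=\bar\xi_1$, and use \eqref{eq:qglob} on the initial interval. This gives
\[
|q-\bar\xi_1|\le(1+\eps^{-2r-1})\|v\|_\infty+CL\nu+\gamma(S+L)E^2\qquad\text{on }\R^+ .
\]
Thus \eqref{eq:Fe} holds with $C\|v\|_\infty$, $L$ and $S+L$ in place of $\|v\|_\infty$, $\Delta$ and $S$. The identities \eqref{eq:dec1} and \eqref{eq:dec2} now give (ii) and (iii) as in the proof of Theorem~\ref{th:main}. If $d$ is not $k$-regular, (iii) is trivial for that $k$.
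\end{proof}

\section{Limitations of any control}

In this section a \emph{causal controller} is any causal map from measurements to inputs for which the closed loop has a unique solution on every interval $[0,T]$, for all $x_0$ and all bounded $d,v$. Besides $y$, it may measure $x_2,\dots,x_n$ exactly. The state feedback of \cite{LE25}, with noise on $x_1$, is therefore included.

\begin{thm}\label{th:lim}
The following hold for the system \eqref{eq:plant}.
\begin{itemize}
\item[(i)] Let $d$ be bounded and recurrent. If a locally integrable input, causal or not, achieves $x_1\to0$, then $\limsup|x_{k+1}|\ge\|D_k\|_\infty$ for $1\le k\le n$.
\item[(ii)] For every causal controller and every $N>0$, there are $x_0$ and a constant noise with $|v|=N$ such that $\limsup|x_1|\ge N$ for $d=0$.
\item[(iii)] Let $1\le r\le n$ and $0<L\le\infty$. Suppose that, for $x_0=0$ and $v=0$, a causal controller achieves $x_1\to0$ whenever $d$ is smooth, has bounded derivatives of every order $j\ge0$, and satisfies $|d|_r\le L$. Then for every $N>0$ there is a smooth noise with $\|v\|_\infty\le N$ and $v(t)\to0$ such that, for $x_0=0$ and $d=0$,
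\[
\limsup|x_{r+1}|\ge L,\qquad\limsup|x_{k+1}|=\infty\quad(r<k\le n).
\]
\item[(iv)] Suppose that, for $x_0=0$ and $v=0$, a causal controller achieves $|x_1(t)|\le\varrho(t)\|d\|_\infty$ for all bounded $d$, with $\varrho$ positive and nonincreasing. Then for all $T,N>0$ there is a noise with $\|v\|_\infty\le N$ such that, for $x_0=0$ and $d=0$, $|x_2|\ge N/(8\varrho(T))$ somewhere on $[T,T+4\varrho(T)]$.
\end{itemize}
\end{thm}

The consequences for the two designs are as follows.
\begin{itemize}
\item By (i) and (ii), the coefficients one in front of $\|D_k\|_\infty$ and $\|v\|_\infty$ in Theorem~\ref{th:main} are optimal.
\item By (iii) with $r=1$ and $L=\infty$, every causal controller that rejects all bounded perturbations has an unbounded $x_2$ for some arbitrarily small, vanishing noise. The unbounded function $M(t)$ in Theorem~\ref{th:main}(i) therefore cannot be replaced by a constant.
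\item By (iii) in general, Theorem~\ref{th:known} needs a finite $L$, its offset in $x_{r+1}$ is optimal up to a constant factor, and the list of bounded variables cannot be extended. We do not claim that its noise gain is optimal.
\item A linear controller that satisfies Definition~\ref{def:hyp} meets the hypothesis of (iv) with $\varrho=\beta(1,\cdot)$. Its amplification of noise into $x_2$ thus grows as fast as the effect of the perturbation decays.
\end{itemize}

\begin{proof}
(i) Let $\varphi\in C_c^\infty(0,\infty)$. By \eqref{eq:Dk},
\[
\int x_{k+1}(t+s_j)\varphi(t)\,dt=(-1)^k\int x_1(t+s_j)\varphi^{(k)}(t)\,dt-\langle D_k(\cdot+s_j),\varphi\rangle\ \to\ -\langle D_k,\varphi\rangle .
\]
Hence $|\langle D_k,\varphi\rangle|\le\|\varphi\|_{L^1}\limsup|x_{k+1}|$, and the claim follows by duality.

(ii) The pairs $(x_0,v)=(Nc^\top,-N)$ and $(-Nc^\top,N)$ produce the same measurements and the same input. Their first states differ by $2N$ at all times.

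For the remaining parts we use the following observation. Let $x_0=0$, and let $v$ be bounded and Lipschitz with $v(0)=0$. Compare the loop with noise $v$ and $d=0$ to the noise-free loop with $d=\dot v\,c^\top$. They have the same $y,u,x_2,\dots,x_n$, and the first state of the latter equals $x_1+v$, where $x_1$ is the first state of the former.

(iii) Fix a smooth nondecreasing $\chi$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Take numbers $0<L_j<L$ that increase to $L$, and put $\alpha_j=L_j\omega_j^{-r}$. Choose $\omega_j\to\infty$ so large that, for every $s$, the functions $\alpha_j\chi(\pm t-s)\sin\omega_jt$ have their derivatives of orders $0,\dots,r-1$ bounded by $\min\{L,N/j\}$, and their $r$th derivative bounded by $L$. This is possible because these derivatives are $O(L_j/\omega_j)$ and at most $L_j(1+O(1/\omega_j))$, respectively. We set
\[
v(t)=\alpha_j\,\chi(t-\tau_j)\,\chi(\tau_{j+1}-t)\sin\omega_jt,\qquad t\in[\tau_j,\tau_{j+1}],
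\]
where $\tau_1=0$ and the times $\tau_{j+1}\ge\tau_j+2$ are chosen inductively.

Given $\tau_1,\dots,\tau_j$, let $v_j$ equal $v$ on $[0,\tau_j]$ and $\alpha_j\chi(t-\tau_j)\sin\omega_jt$ afterwards. The perturbation $\dot v_jc^\top$ belongs to the assumed class, so the controller rejects it. It is periodic on $[\tau_j+1,\infty)$. By (i) on this half-line and by the observation, the loop with noise $v_j$ satisfies
\[
\limsup|x_{k+1}|\ge L_j\omega_j^{k-r},\qquad r\le k\le n .
\]
Choose $\tau_{j+1}$ so large that, for all these $k$, the essential supremum of $|x_{k+1}|$ on $[\tau_j,\tau_{j+1}-1]$ exceeds $L_j\omega_j^{k-r}-1/j$. Since $v=v_j$ on $[0,\tau_{j+1}-1]$, causality gives the same inequalities for the noise $v$. Now let $j\to\infty$.

(iv) Let $v$ rise linearly from $0$ to $N$ on $[T,T+4\varrho(T)]$ and be constant on either side. By the observation, $|x_1+v|\le\varrho(T)\|\dot v\|_\infty=N/4$ on this interval. Hence $x_1$ changes by at least $N/2$ there. Since $\dot x_1=x_2$, the claim follows.
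\end{proof}

\section{Special cases}

We write out the controller of Theorem~\ref{th:main} for small $n$, with $M$ unbounded. Let $p_0=g$, $\mu\dot p_j=p_{j-1}-p_j$, $p_j(0)=0$ and $\pi_j=p_{j-1}-p_j$, so that $p=p_n$.

\subsection{Second-order system}
For $n=2$,
\[
u=a-\mu^{-2}\big[\pi_1-(1+\dot\mu)\pi_2\big].
\]
In this case ISS under merely bounded perturbations is known for exact state feedback \cite{LE24}. Corollary~\ref{cor:main} gives it for noise-free output feedback, with the optimal bound $\limsup|x_2|\le\|d_1\|_\infty$. Take $\mu$ proportional to $\ex^{-t^2}$ and $M=\ln(\ex+t)$. Then, for all bounded $d$ and $v$,
\[
|x_1(t)|\le\|v\|_\infty+\gamma(S)\ex^{-t^2},\qquad|x_2(t)|\le2\ln(\ex+t)+\gamma(S).
\]
By Theorem~\ref{th:lim}(iv), a linear controller with the same rate of rejection amplifies some noises into $x_2$ by a factor of order $\ex^{t^2}$.

\subsection{Third-order system}
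For $n=3$,
\[
u=a-\mu^{-3}\Big[\pi_1-(2+3\dot\mu)\pi_2+\big((1+\dot\mu)(1+2\dot\mu)-\mu\ddot\mu\big)\pi_3\Big].
\]
Let $v=0$. The ISS statement of \cite[Theorem~1]{LE25} requires $d_1\in C^2$ and $d_2\in C^1$ with bounded derivatives. Here it suffices that $d_1$ be bounded and Lipschitz, while $d_2$ and $d_3$ are arbitrary bounded signals. In that case
\[
\limsup|x_2|\le\|d_1\|_\infty,\qquad\limsup|x_3|\le\|\dot d_1+d_2\|_\infty .
\]
If $d$ is periodic and $d_1$ is not almost everywhere equal to a Lipschitz function, then no control achieves $x_1\to0$ with $x_3$ bounded.

\section{Conclusions}

A deadbeat loop, a rate limiter and a chain of positive filters regulate a perturbed chain of integrators hyperexponentially from one measurement, with noise gain one and without known bounds. In the absence of noise, the state is ISS under $(n-1)$-regularity, and for recurrent perturbations both this condition and the asymptotic amplitudes are the best possible. In the presence of noise, exact rejection is compatible with a bounded state only when a bound on the perturbations is known, and a second controller covers that case. Sampled implementations and the best constants in Theorem~\ref{th:known} remain open.

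\end{document}
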